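# Sharp Tail Bounds for Structured Orthogonal Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features are a standard way to make kernel methods scale. Structured Orthogonal Random Features (SORF), introduced by Yu et al. in 2016, compute a block of $d$ features in $O(d\log d)$ time from three randomized Hadamard transforms. SORF behaves like a dense random rotation in experiments, and whether it concentrates like one was left open.

We settle this question for the Gaussian kernel, with no change to the transform. The proof lets the small coordinates of the partly transformed input act as a dither for the large ones, and combines this with second-order concentration on the discrete cube.

At failure probability $e^{-\lambda}$, one block has error $O(\sqrt{\lambda/d}+\lambda^2/d)$, uniformly over distances up to $c\sqrt{d/\lambda}$. Both terms are necessary. For $\lambda=o(d^{1/3})$ the tail has the exact Gaussian exponent given by the variance of dense orthogonal features, and past $d^{1/3}$ it does not. We deduce, up to constants, the number of features that SORF needs for a given accuracy and confidence.

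## 1 Introduction

Kernel methods are among the basic tools of nonlinear learning, but their cost grows quickly with the number of examples. Random Fourier features [20] avoid this cost by mapping each example to a vector whose inner products approximate the kernel. With $m$ independent Gaussian frequencies, the error at a given pair of points is $O(\sqrt{\log(1/\delta)/m})$ with probability $1-\delta$. This exponential tail is what allows a single feature map to serve a whole data set.

Yu et al. [23] showed that making the frequencies orthogonal reduces the variance. A dense rotation is slow to apply, so they proposed replacing it by $HD_3HD_2HD_1$, a product of three randomized Hadamard transforms (RHTs) that is also used in nearest neighbor search [4]. The resulting method, SORF, is fast and stores only random signs.

For SORF they proved a bias bound and a near-orthogonality property. They left open whether it has tight guarantees like those of dense orthogonal features [23, Section 6]. Ten years later, Mahabadi, Silwal and Wagner [18] still note that SORF lacks a tail bound comparable to those of other fast feature maps. The question is therefore: *does SORF concentrate as well as a dense rotation, and up to what confidence level?*

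We show that it does until $\log(1/\delta)$ reaches order $d^{1/3}$, and we determine the tail beyond that point.

**Our contributions.** Consider one block of $d$ features and two points at a fixed distance $r>0$. We prove that the worst-case probability of an error larger than $\varepsilon$ is
$$
\exp\Big(-\Theta_r\big(\min\{\varepsilon^2d,\ \sqrt{\varepsilon d}\}\big)\Big),\qquad C_r/\sqrt d\le\varepsilon\le c_r. \tag{1}
$$
No logarithms are lost in either direction. In the upper bound, the constant is absolute over a polynomially large range of distances. Below the transition we also identify the leading constant in the exponent. Thus the gain from orthogonality persists at exponentially small probabilities.

For stacked blocks and $\varepsilon\gtrsim1/d$, we show that the number of features needed for error $\varepsilon$ at failure probability $e^{-\lambda}$ is of order
$$
\frac{\lambda}{\varepsilon^2}+\frac{\lambda\min\{\lambda,\sqrt d\}}{\varepsilon},
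$$
rounded up to whole blocks. Finally, our upper bound extends to sign features with a loss of $\log^2d$.

### 1.1 Related Work

**Fast random features.** Fastfood [16] has error of order $r\sqrt{\log(1/\delta)\log(d/\delta)/d}$ per block. Cherapanamjeri and Nelson [11] give uniform approximation over bounded sets, and [18] builds a near-linear-time method on Fastfood. These constructions contain Gaussian diagonal matrices, which SORF does not. For products of RHTs with sign diagonals, [12] computes the mean squared error for the linear kernel, and [6, 24] give distributional approximations with additive error. Such approximations do not reach exponentially small probabilities.

**Tools from earlier work.** RHTs flatten vectors in $\ell_\infty$ [2], and we also use the $\ell_4$ argument of Ailon and Liberty [3]. Korakitis and Nakos [14] split the error of a one-bit Hadamard sketch into a dither fluctuation and a smoothed functional, using added Gaussian noise. We use such a splitting without adding noise. Concentration through Hessian norms is developed in [1, 13]. Our integration by parts is a form of Stein's method [9, 10, 19], and differentiating in the frequency goes back to Tikhomirov [22]. Indicators of subspaces, which drive our lower bound, are standard hard inputs for Hadamard matrices [5].

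## 2 Preliminaries

### 2.1 Notation

We take $d=2^n\ge2$ and index coordinates by $G=\mathbb F_2^n$. Let $\chi_k(j)=(-1)^{k\cdot j}$, and let $H_{jk}=\chi_k(j)/\sqrt d$ be the normalized Walsh–Hadamard matrix. The matrices $D_1,D_2,D_3$ are diagonal, with independent uniform signs.

We write $\|a\|_q$ for the $\ell_q$ norm of a vector, and $a_I$ for the vector with the entries outside $I$ set to zero. For a random variable, $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. The letter $Z$ denotes a standard Gaussian variable. The constants $c,C$, and those hidden in $\lesssim$, are absolute unless a subscript says otherwise.

### 2.2 Structured Orthogonal Random Features

With unit bandwidth, the Gaussian kernel at $x,y$ is $K(z)=e^{-r^2/2}$, where $z=x-y$ and $r=\|z\|_2$. A SORF block is the matrix
$$
W=\sqrt d\,HD_3HD_2HD_1 .
$$
For $m\le d$, fix any set $J$ of $m$ rows. The sine and cosine features of these rows give the estimator
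$$
\hat K_m(z)=\frac1m\sum_{j\in J}\cos\big((Wz)_j\big).
$$
For $m=Bd$, the estimator $\hat K_m$ is the average of $B$ independent copies of $\hat K_d$. We usually omit the argument $z$.

For one block of dense orthogonal features, the leading term in the variance bound of [23, Theorem 1] is $\sigma_r^2/d$, where
$$
\sigma_r^2=\tfrac12\big((1-e^{-r^2})^2-r^4e^{-r^2}\big)=e^{-r^2}\big(\cosh r^2-1-r^4/2\big). \tag{2}
$$
For independent features the subtracted term $r^4e^{-r^2}$ is absent.

## 3 Tail Bounds for SORF

We first record two obstructions and describe the conditioning on which all the proofs rest. The next three subsections give the upper bound, the exact Gaussian regime, and the lower bound.

### 3.1 A Shared Conditional View

Some restriction on the distance is unavoidable, and no fixed number of RHTs has a Gaussian tail at every scale.

**Proposition 1 (Two obstructions).** *If $z$ is $2\pi d$ times a standard basis vector, then $\hat K_m(z)=1$ always. Moreover, if $W$ is built from $\ell$ RHTs, then for every $r$ some $z$ of norm $r$ has $\hat K_d(z)\ge1-2\sqrt{2/d}$ with probability at least $2^{-\ell\sqrt{2d}}$.*

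*Proof.* The entries of $W$ are integer multiples of $1/d$, which gives the first claim. For the second, take a subspace $V\subseteq G$ with $|V|,|V^\perp|\le\sqrt{2d}$, and let $z$ be proportional to its indicator. Up to scaling, $H$ exchanges the indicators of $V$ and $V^\perp$. With the stated probability every sign that meets a nonzero entry is $+1$. Then $Wz$ has at most $\sqrt{2d}$ nonzero entries. ∎

Fix $z\ne0$, and put $v=HD_1z/r$ and $u=HD_2v$. With $\zeta$ the diagonal of $D_3$,
$$
(Wz)_j=rX_j,\qquad X_j=\sum_k\chi_k(j)u_k\zeta_k .
$$
We condition on $u$ and treat the estimator as a function of $\zeta$. Two measures of flatness will matter:
$$
\alpha=\|u\|_\infty,\qquad\kappa=\|u\|_4^2 .
$$
Lemma 2 in the appendix shows that, with probability $1-e^{-\lambda}$, we have $\alpha^2\lesssim(\lambda+\log d)/d$ and $\kappa\lesssim d^{-1/2}+\lambda^{3/2}/d$.

**First approach.** The discrete gradient of $\hat K_d$ has norm at most $(r+r^2)\alpha$. This bounds the fluctuation by a multiple of $(r+r^2)\sqrt{\lambda(\lambda+\log d)/d}$, which misses the Gaussian rate by a factor $\sqrt{\lambda+\log d}$.

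**Second approach.** The estimator is even in $\zeta$, so its gradient has mean zero and can be controlled by the Hessian. The Frobenius norm of the Hessian is governed by $\kappa$, and its operator norm by $\alpha^2$. The resulting bound is $(r+r^2)^2(\sqrt\lambda\,\kappa+\lambda\alpha^2)$. It has the right order in $\lambda$ and $d$, but it still grows with the distance.

### 3.2 A Distance-Free Upper Bound

Let $I$ be the set of coordinates with $|u_k|\le4/\sqrt d$. Except with probability $Ce^{-c\sqrt d}$, it carries a constant fraction of the norm of $u$. Averaging over the signs in $I$ replaces $\hat K_m$ by $\mu_IF$, where
$$
\mu_I=\prod_{k\in I}\cos(ru_k),\qquad F=\frac1m\sum_{j\in J}\cos\Big(r\sum_{k\notin I}\chi_k(j)u_k\zeta_k\Big).
$$
Accordingly we write
$$
\hat K_m-K=(\hat K_m-\mu_IF)+\mu_I(F-\mathbb E_\zeta F)+(\mu_I\mathbb E_\zeta F-K). \tag{3}
$$
The factor $\mu_I$ decays like $e^{-cr^2}$, so the second approach bounds the middle term uniformly in $r$.

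The first term is the fluctuation caused by the dither, whose coordinates are dependent. Its gradient is of order $r/\sqrt m$. However, it can be written as $\sum_k\zeta_ka_k$, with $a_k$ independent of $\zeta_k$ and $\|a\|_2$ of order $1/(r\sqrt m)$. Integration by parts involves only the product of these two norms, and the distance cancels.

**Theorem 1 (Upper bound, informal).** *Let $m\le d$, $\lambda\ge2$ and $r\le c\sqrt{d/\lambda}$. With probability at least $1-e^{-\lambda}$,*
$$
|\hat K_m-K|\lesssim\sqrt{\frac\lambda m}+\frac{\lambda(\lambda+\log d)}m .
$$
*For $m=d$ the term $\log d$ can be deleted.*

See Theorem 10 for the formal version. By conditioning on the initial transforms, the bound also holds for any larger number of RHTs.

### 3.3 The Gaussian Regime

The constant (2) has a combinatorial meaning for SORF. The Fourier–Walsh expansion of $\hat K_d$ in $\zeta$ is supported on the even subsets of $G$ that sum to zero. Their squared coefficients are the probabilities of a random set whose size is nearly Poisson with mean $r^2$. A set of size two never sums to zero, while a larger one does so with probability about $1/d$. Correspondingly,
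$$
\sigma_r^2=\mathbb P\big[\operatorname{Poisson}(r^2)\in\{4,6,8,\dots\}\big].
$$
We show that all even moments of order $o(d^{1/3})$ approximately satisfy the Gaussian recursion with this variance.

**Theorem 2 (Exact exponent).** *Fix $r>0$. If $\lambda\to\infty$ and $\lambda=o(d^{1/3})$, then uniformly over $\|z\|_2=r$,*
$$
\mathbb P\Big[|\hat K_d-K|>\sigma_r\sqrt{2\lambda/d}\Big]=e^{-(1+o(1))\lambda}.
$$

This follows from the nonasymptotic Theorem 11.

### 3.4 The Heavy Regime

Let $z$ be constant on a subspace $V$ of size about $\lambda$ and zero elsewhere. At a probability cost of $e^{-O(\lambda)}$, the first two diagonals move a $\lambda^2/d$ fraction of the energy of $u$ onto $V$. At the same cost, the third diagonal sends this energy to about a $1/\lambda$ fraction of the rows. All other rows see a shorter vector, so the kernel is overestimated once $\lambda^2/d$ is much larger than $1/\lambda$.

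**Theorem 3 (Lower bound, informal).** *Fix $r>0$ and let $d$ be large. For every $2\le\lambda\le\sqrt d$ there is $z$ of norm $r$ such that, with probability at least $e^{-C_r\lambda}$,*
$$
|\hat K_d-K|\gtrsim_r\sqrt{\lambda/d}+\lambda^2/d .
$$

This is the case $m=d$ of Theorem 12(b). Theorems 1 and 3 together give (1). In particular, if $d^{1/3}\ll\lambda\ll d$, the probability in Theorem 2 is at least $\exp(-C_r(\lambda d)^{1/4})=e^{-o(\lambda)}$ for some $z$. The range of Theorem 2 is therefore optimal.

## 4 The main application: kernel matrix approximation

To approximate a kernel matrix, we sample $m/d$ blocks once and apply them to every data point. This takes $O(m\log d)$ time per point and $3m$ stored bits.

**Theorem 4 (Number of features, informal).** *Consider $N\ge2$ points with diameter at most $cd^{1/4}$. Let $\varepsilon\ge C/d$, $\delta<1/2$ and $\lambda=\log(N/\delta)$. If $m$ is a multiple of $d$ and*
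$$
m\gtrsim\frac\lambda{\varepsilon^2}+\frac{\lambda\min\{\lambda,\sqrt d\}}\varepsilon, \tag{4}
$$
*then with probability $1-\delta$ every kernel entry is estimated within $\varepsilon$. Conversely, fix $r>0$, and let $d\ge C_r$ and $\varepsilon,\delta\le c_r$. Then (4) is necessary up to a factor depending on $r$, already for the worst pair of points at distance $r$.*

The proof is in Section B.6. The first term of (4) is the cost of independent features. The second is the price of the structure, and it is of no larger order exactly when $\varepsilon\min\{\lambda,\sqrt d\}\lesssim1$.

## 5 Connection to Angle Estimation

For unit vectors $x,y$, signs of Gaussian projections estimate $A=1-\frac2\pi\arccos\langle x,y\rangle$ [8]. Yu et al. observed empirically that the SORF matrix also works here, through the estimator
$$
\hat A=\frac1d\sum_j\operatorname{sign}((Wx)_j)\operatorname{sign}((Wy)_j).
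$$
Approximating the sign function to accuracy $\varepsilon$ takes frequencies up to about $1/\varepsilon$. Theorem 1 covers this range at no extra cost.

**Theorem 5 (Sign features).** *For all unit $x,y$ and $\lambda\ge2$, with probability at least $1-e^{-\lambda}$,*
$$
|\hat A-A|\lesssim\big(\sqrt{\lambda/d}+\lambda^2/d\big)\log^2d .
$$

The proof is in Section B.7. We do not claim that the logarithms are needed.

## 6 Conclusion

SORF has the Gaussian tail of orthogonal features up to $\log(1/\delta)\approx d^{1/3}$, and a stretched exponential tail afterwards. Our bounds match for whole blocks. For partial blocks we proved only an upper bound, and the location of the transition for four or more RHTs remains open.

# Appendix

We state the formal results in terms of moments. The upper tail bounds of the main text follow from Markov's inequality, $\mathbb P[|Y|>e\|Y\|_{L^\lambda}]\le e^{-\lambda}$.

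## A Toolkit

Let $\zeta$ be uniform on $\{\pm1\}^G$. For a function $F$ of $\zeta$, let $F^{(k)}$ be its value after flipping $\zeta_k$, and set
$$
\partial_kF=\tfrac12\zeta_k(F-F^{(k)}),\qquad\nabla F=(\partial_kF)_k,\qquad\nabla^2F=(\partial_k\partial_lF)_{k,l}.
$$
The function $\partial_kF$ does not depend on $\zeta_k$. We have $\mathbb E[\zeta_kF]=\mathbb E\,\partial_kF$ and the Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|_2^2$. For at most $d$ random variables, bounding a maximum by a sum gives
$$
\big\|\max_k|Y_k|\big\|_{L^p}\le e\max_k\|Y_k\|_{L^{p+\log d}}. \tag{5}
$$

**Theorem 6 (Moment inequality [7]).** *For real $F$ and $p\ge2$,*
$$
\|(F-\mathbb EF)_+\|_{L^p}\lesssim\sqrt p\,\Big\|\Big(\sum_k(F-F^{(k)})_+^2\Big)^{1/2}\Big\|_{L^p}.
$$
*Hence $\|F-\mathbb EF\|_{L^p}\lesssim\sqrt p\,\big\|\|\nabla F\|_2\big\|_{L^p}$. For linear $F$ this is Khintchine's inequality.*

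**Theorem 7 (Convex concentration [21]).** *If $F:\mathbb R^G\to\mathbb R$ is convex and $L$-Lipschitz, then $\mathbb P[|F(\zeta)-\mathbb EF|\ge t]\le Ce^{-ct^2/L^2}$ for all $t>0$.*

**Theorem 8 (Moments of sums [15]).** *Let $Y_1,\dots,Y_B$ be independent copies of a centered variable $Y$, and let $p\ge2$. Up to absolute constant factors, $\|\sum_iY_i\|_{L^p}$ equals*
$$
\sup\Big\{\frac ps\Big(\frac Bp\Big)^{1/s}\|Y\|_{L^s}:\ \max\{2,p/B\}\le s\le p\Big\}.
$$

This is stated in [15] for symmetric variables. The centered case follows by symmetrization.

**Theorem 9 (Poisson approximation [17]).** *A sum of independent Bernoulli variables with means $\pi_k$ is within total variation distance $\sum_k\pi_k^2$ of $\operatorname{Poisson}(\sum_k\pi_k)$.*

**Lemma 1 (Integration by parts).** *Let $Y=\sum_k\zeta_ka_k$, where each $a_k$ is real and does not depend on $\zeta_k$. Put*
$$
\Gamma=\sum_ka_k\partial_kY,\qquad\Lambda=\sum_k|a_k||\partial_kY|^3 .
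$$
*Then $\mathbb EY^2=\mathbb E\Gamma$, and for even $p$,*
$$
\|Y\|_{L^p}^2\le p\,\big\|\|a\|_2\big\|_{L^p}\big\|\|\nabla Y\|_2\big\|_{L^p}. \tag{6}
$$
*For even $p\ge4$,*
$$
\big|\mathbb EY^p-(p-1)\mathbb E[\Gamma Y^{p-2}]\big|\le p^3\,\mathbb E[\Lambda Y^{p-4}]. \tag{7}
$$

*Proof.* We have $\mathbb EY^p=\sum_k\mathbb E[a_k\partial_k(Y^{p-1})]$. Also $\partial_k(Y^{p-1})=(p-1)Q_k\partial_kY$, where $Q_k$ is the mean of $y^{p-2}$ over the segment between $Y$ and $Y^{(k)}$. The case $p=2$ is the first claim.

Let $\mathbb E_k$ average over $\zeta_k$. By convexity, $0\le Q_k\le\mathbb E_kY^{p-2}$. Since $a_k\partial_kY$ does not depend on $\zeta_k$, this gives $\mathbb EY^p\le p\,\mathbb E[Y^{p-2}\|a\|_2\|\nabla Y\|_2]$. Hölder's inequality yields (6).

The segment has length $2|\partial_kY|$, and on it the second derivative of $y^{p-2}$ is at most $2p^2\mathbb E_kY^{p-4}$. The trapezoid rule therefore gives $|Q_k-\mathbb E_kY^{p-2}|\le p^2(\partial_kY)^2\mathbb E_kY^{p-4}$, which proves (7). ∎

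## B Detailed Proofs

### B.1 Spreading by the First Two Transforms

**Lemma 2 (Spreading).** *With $v,u,\alpha,\kappa,I$ as in Section 3, for every $p\ge2$,*
$$
\big\|\|v\|_4^2\big\|_{L^p}\lesssim\sqrt{\frac pd},\qquad\|\kappa\|_{L^p}\lesssim\frac1{\sqrt d}+\frac{p^{3/2}}d,\qquad\|\alpha^2\|_{L^p}\lesssim\frac{p+\log d}d .
$$
*Moreover, $\|u_I\|_2\ge1/4$ except with probability $Ce^{-c\sqrt d}$.*

*Proof.* The bound on $\alpha$ follows from Khintchine's inequality and (5).

Interpolation gives $\|Ha\|_4\le d^{-1/4}\|a\|_{4/3}$. For fixed $a$, Hölder's inequality then shows that $\|HDa\|_4$ is a convex, $d^{-1/4}\|a\|_4$-Lipschitz function of the diagonal of $D$. For random signs, its fourth moment is at most $3\|a\|_2^4/d$. By Theorem 7,
$$
\big\|\|HDa\|_4\big\|_{L^p}\lesssim d^{-1/4}\big(\|a\|_2+\sqrt p\,\|a\|_4\big). \tag{8}
$$

Write $z/r=a'+a''$, where $a'$ keeps the entries of magnitude above $p^{-1/2}$. Then $\|a'\|_1\le\sqrt p$, so $\|HD_1a'\|_4^2\le\|HD_1a'\|_\infty\le\sqrt{p/d}$. Also $\|a''\|_4\le p^{-1/4}$. Applying (8) to $a''$ shows that $\big\|\|v\|_4\big\|_{L^p}\lesssim(p/d)^{1/4}$.

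Applying (8) conditionally on $v$ now gives $\big\|\|u\|_4\big\|_{L^p}\lesssim d^{-1/4}+p^{3/4}d^{-1/2}$. Replacing $p$ by $2p$ and squaring proves the first two bounds.

By Hoeffding's inequality, $\|v\|_\infty\le d^{-1/4}$ except with probability $2de^{-\sqrt d/2}$. Condition on such a $v$. Then $\|u\|_1$ is convex and $d^{1/4}$-Lipschitz in the diagonal of $D_2$. Its mean is at least $\sqrt{d/3}$, because $\mathbb Eu_k^2=1/d$ and $\mathbb Eu_k^4\le3/d^2$. By Theorem 7, $\|u\|_1\ge\sqrt d/2$ except with probability $Ce^{-c\sqrt d}$.

The coordinates outside $I$ contribute at most $\sqrt d/4$ to $\|u\|_1$. Hence $\|u_I\|_2\ge\|u_I\|_1/\sqrt d\ge1/4$. ∎

### B.2 Two Conditional Estimates

In this subsection $u$ is any fixed vector with $\|u\|_2\le1$. We define $X_j,\alpha,\kappa$ from it as before, so that $\kappa\le\alpha\le1$. Let $w\in\mathbb C^G$ have at most $m\le d$ nonzero entries, each of modulus at most $1/m$. Set
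$$
b_k(s)=\sum_jw_j\chi_k(j)e^{isX_j},\qquad S(s)=b_0(s).
$$
Parseval's identity gives
$$
\sum_k|b_k(s)|^2\le d/m. \tag{9}
$$
From $e^{isX_j}=\prod_k\big(\cos(su_k)+i\zeta_k\chi_k(j)\sin(su_k)\big)$ we obtain
$$
\partial_ke^{isX_j}=\Psi_{jk}e^{isX_j},\qquad\Psi_{jk}=i\chi_k(j)\sin(su_k)\cos(su_k)+\zeta_k\sin^2(su_k). \tag{10}
$$

**Lemma 3 (Second-order concentration).** *Let $F=\operatorname{Re}S(r)$, and put*
$$
g=(r+r^2)^2\kappa\sqrt{d/m},\qquad h=2(r+r^2)^2\alpha^2d/m .
$$
*Then $\|\nabla^2F\|_{\mathrm F}\le g$ and $\|\nabla^2F\|_{\mathrm{op}}\le h$ everywhere. If $\mathbb E\nabla F=0$, then for $p\ge2$,*
$$
\big\|\|\nabla F\|_2\big\|_{L^p}\lesssim g+\sqrt p\,h,\qquad\|F-\mathbb EF\|_{L^p}\lesssim\sqrt p\,g+ph .
$$

*Proof.* Take $s=r$ in (10). Among the signs, $\Psi_{jk}$ depends only on $\zeta_k$. Hence $\nabla^2F$ is the real part of $\Psi^{\mathsf T}\operatorname{diag}(w_je^{irX_j})\Psi$ with its diagonal removed.

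The matrix $\Psi$ is $\sqrt dH$ times a diagonal matrix, plus a rank-one matrix. This gives $\|\Psi\|_{\mathrm{op}}\le\sqrt d\,(r\alpha+r^2\kappa)$. Removing the diagonal at most doubles the operator norm, which proves the bound $h$.

Expanding $\Psi_{jk}\Psi_{jl}$ gives
$$
|\partial_k\partial_lF|\le r^2|u_ku_l||b_{k+l}|+r^3|u_k|u_l^2|b_k|+r^3u_k^2|u_l||b_l|+r^4u_k^2u_l^2|b_0| .
$$
For each $t\in G$, Cauchy–Schwarz gives $\sum_ku_k^2u_{k+t}^2\le\kappa^2$. By (9), the four arrays on the right have Frobenius norms at most $r^2$, $r^3$, $r^3$ and $r^4$ times $\kappa\sqrt{d/m}$. This proves the bound $g$.

Now suppose $\mathbb E\nabla F=0$, and let $N=\|\nabla F\|_2$. The Poincaré inequality, applied to each $\partial_kF$, gives $\mathbb EN^2\le g^2$. If $N>0$ and $\omega=\nabla F/N$, then
$$
N-N^{(l)}\le\langle\nabla F-(\nabla F)^{(l)},\omega\rangle=2\zeta_l(\nabla^2F\,\omega)_l .
$$
Thus $\sum_l(N-N^{(l)})_+^2\le4h^2$, and this is trivial when $N=0$. Apply Theorem 6 first to $N$ and then to $F$. ∎

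**Lemma 4 (Dither concentration).** *Suppose $\alpha\le4/\sqrt d$ and $\|u\|_2\ge1/4$. There is an absolute $c_1>0$ such that, for even $p$ and $r\le c_1\sqrt{d/p}$,*
$$
\|S(r)-\mathbb ES(r)\|_{L^p}\lesssim\sqrt{p/m}.
$$

*Proof.* Take $c_1\le1/4$, so that $r\alpha\le1$. Let $\mu(s)=\prod_k\cos(su_k)$, so that $\mathbb ES(s)=\mu(s)S(0)$. On $[0,r]$ we have $-\mu'(s)/\mu(s)=\sum_ku_k\tan(su_k)\ge s/16$. Hence, for $0\le s\le t\le r$,
$$
0<\frac{\mu(t)}{\mu(s)}\le e^{-(t^2-s^2)/32}\le e^{-t(t-s)/32}. \tag{11}
$$

**Step 1: Differentiate in the frequency.** Discard the coordinates with $u_k=0$. We have
$$
\frac{S(s)}{\mu(s)}=\sum_jw_j\prod_k\big(1+i\zeta_k\chi_k(j)\tan(su_k)\big).
$$
Differentiating this product and integrating from $0$ to $t$ gives $S(t)-\mathbb ES(t)=\sum_k\zeta_ka_k$, where
$$
a_k=\int_0^t\frac{\mu(t)}{\mu(s)}\,\frac{u_k\,\partial_kS(s)}{\sin(su_k)\cos(su_k)}\,ds
=\int_0^t\frac{\mu(t)}{\mu(s)}\,u_k\big(ib_k(s)+\zeta_k\tan(su_k)S(s)\big)\,ds .
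$$
The first expression shows that $a_k$ does not depend on $\zeta_k$. The second follows from (10).

**Step 2: Bound the two norms.** Put $R(s)=m^{-1/2}+s|S(s)|/\sqrt d$. By (9), (10), (11) and $\kappa\le\alpha\le4/\sqrt d$,
$$
\|a\|_2\lesssim\int_0^te^{-t(t-s)/32}R(s)\,ds,\qquad\|\nabla S(t)\|_2\lesssim tR(t).
$$

**Step 3: Close the estimate.** Let $N=\sup_{0\le s\le r}\|S(s)-\mathbb ES(s)\|_{L^p}$, which is at most $2$. Since $s|\mathbb ES(s)|\le se^{-s^2/32}\lesssim1$ and $m\le d$, we have $\|R(s)\|_{L^p}\lesssim m^{-1/2}+rN/\sqrt d$.

Apply (6) to the real and imaginary parts of $S(t)-\mathbb ES(t)$, and use $t\int_0^te^{-t(t-s)/32}ds\le32$. Taking the supremum over $t\le r$ gives
$$
N\le C\sqrt{p/m}+Cr\sqrt{p/d}\;N .
$$
For $c_1\le1/(2C)$ the last term is at most $N/2$, and the claim follows. ∎

### B.3 The Upper Bound

We use the elementary inequalities
$$
|\cos t-e^{-t^2/2}|\le t^4\quad(t\in\mathbb R),\qquad e^{-t^2/2-t^4}\le\cos t\le e^{-t^2/2}\quad(|t|\le1). \tag{12}
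$$
By telescoping, the first implies that for every $E\subseteq G$,
$$
\Big|\prod_{k\in E}\cos(ru_k)-e^{-r^2\|u_E\|_2^2/2}\Big|\le r^4\|u_E\|_4^4. \tag{13}
$$

**Theorem 10 (Upper bound).** *There is an absolute $c_0>0$ with the following property. If $m\le d$, $p\ge2$ and $r\le c_0\sqrt{d/p}$, then $|\mathbb E\hat K_m-K|\lesssim1/d$ and*
$$
\|\hat K_m-K\|_{L^p}\lesssim\sqrt{\frac pm}+\frac{p(p+\log d)}m .
$$
*In particular, $\|\hat K_d-K\|_{L^p}\lesssim\sqrt{p/d}+p^2/d$.*

*Proof.* The case $z=0$ is trivial. Take $c_0=c_1/2$ and round $p$ up to an even integer. Condition on a vector $u$ with $\|u_I\|_2\ge1/4$. By (12), $0<\mu_I\le e^{-r^2/32}$. We bound the three terms of (3).

**Step 1: The dither term.** Condition also on the signs outside $I$. Apply Lemma 4 to $u_I$, with
$$
w_j=\frac{\mathbf 1_{j\in J}}m\exp\Big(ir\sum_{k\notin I}\chi_k(j)u_k\zeta_k\Big).
$$
Then $\operatorname{Re}S(r)=\hat K_m$ and $\operatorname{Re}\mathbb ES(r)=\mu_IF$. So the first term has conditional $L^p$ norm $O(\sqrt{p/m})$.

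**Step 2: The smoothed term.** The function $F$ is even in $\zeta$, so $\mathbb E\nabla F=0$. Apply Lemma 3 to $u_{G\setminus I}$. Since $(r+r^2)^2e^{-r^2/32}\lesssim1$, the second term has conditional $L^p$ norm $O(\kappa\sqrt{pd/m}+p\alpha^2d/m)$.

**Step 3: The mean.** By the second part of (12), $|\mu_I-e^{-r^2\|u_I\|_2^2/2}|\le e^{-r^2/32}r^4\kappa^2$. Combined with (13) for $E=G\setminus I$, this bounds the third term by $2e^{-r^2/32}r^4\kappa^2\lesssim\kappa^2$.

**Step 4: Average over $u$.** Use $\kappa^2\le\kappa$ and Lemma 2. On the event $\|u_I\|_2\ge1/4$, the three terms together have $L^p$ norm at most a constant times
$$
\sqrt{\frac pm}+\frac{p^2}{\sqrt{dm}}+\frac{p(p+\log d)}m .
$$
The complementary event contributes at most $2(Ce^{-c\sqrt d})^{1/p}\lesssim p^2/d$. Since $m\le d$, this proves the moment bound.

The first two terms of (3) are conditionally centered, so the bias is $O(\mathbb E\kappa^2+e^{-c\sqrt d})=O(1/d)$. Finally, $p\log d/d$ is at most $p^2/d$ when $p\ge\log d$, and is $O(\sqrt{p/d})$ otherwise. ∎

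### B.4 The Gaussian Regime

**Theorem 11 (Gaussian moments).** *Fix $r>0$. Let $p\ge2$ be even, and put $q=p+\log d$ and $\eta=\sqrt{q^3/d}$. If $\eta\le c_r$, then for every $z$ of norm $r$,*
$$
\|\hat K_d-K\|_{L^p}=\big(1+O_r(\eta)\big)\frac{\sigma_r\|Z\|_{L^p}}{\sqrt d}.
$$

*Proof.* Constants in this proof may depend on $r$. We take $c_r\le1$. By Lemma 2, the $L^{Cp}$ norms of $\kappa$ and $\alpha^2$ are then $O(d^{-1/2})$ and $O(q/d)$.

Let $Y=\hat K_d-\mathbb E[\hat K_d\mid u]$. By (13), $\|\mathbb E[\hat K_d\mid u]-K\|_{L^p}\lesssim1/d\le\eta/\sqrt d$. It is therefore enough to prove the claim for $Y$.

**Step 1: The conditional variance.** Write $\Sigma E$ for the sum in $G$ of the elements of a set $E$. Expanding the product for $e^{irX_j}$ and averaging over $j$ gives
$$
\hat K_d=\sum_{E:\ |E|\text{ even},\ \Sigma E=0}(-1)^{|E|/2}\prod_{k\in E}\zeta_k\sin(ru_k)\prod_{k\notin E}\cos(ru_k).
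$$
Now let $E$ be a random set that contains each $k$ independently with probability $\pi_k=\sin^2(ru_k)$. No set of size two sums to zero. By Parseval's identity, $\nu:=\mathbb E[Y^2\mid u]$ therefore satisfies
$$
\nu=\mathbb P_E\big[|E|\in\{4,6,\dots\},\ \Sigma E=0\big]=\frac1d\sum_{t\in G}\nu_t,\qquad\nu_t=\mathbb E_E\big[\mathbf 1_{|E|\in\{4,6,\dots\}}\chi_t(\Sigma E)\big].
$$
Both $\sum_k\pi_k^2$ and $|\sum_k\pi_k-r^2|$ are $O(\kappa^2)$. Theorem 9 thus gives $\nu_0=\sigma_r^2+O(\kappa^2)$.

For $t\ne0$, set $\tau_t=|\sum_k\pi_k\chi_t(k)|+(\sum_k\pi_k^2)^{1/2}$ and consider the polynomial
$$
P_t(y)=\mathbb E_E\big[y^{|E|}\chi_t(\Sigma E)\big]=\prod_k\big(1+\pi_k(y\chi_t(k)-1)\big).
$$
Suppose $0<\tau_t\le1/2$. The inequality $|1+a|\le\exp(\operatorname{Re}a+|a|^2/2)$ gives $|P_t(y)|\le e^3$ on the circle $|y|=1/\tau_t$. By Cauchy's estimate, the coefficient of $y^\ell$ has modulus at most $e^3\tau_t^\ell$. Hence $|\nu_t|\lesssim\tau_t^4$, and this bound is trivial for the other values of $\tau_t$.

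Let $\rho_t=\sum_ku_k^2\chi_t(k)$. Then $\tau_t\lesssim|\rho_t|+\kappa$ and $d^{-1}\sum_t\rho_t^2=\kappa^2\ge1/d$. It follows that
$$
|\nu-\sigma_r^2/d|\lesssim\kappa^4+\kappa^2\max_{t\ne0}\rho_t^2 .
$$
Since $u=HD_2v$, we have $\rho_t=\sum_l(D_2v)_l(D_2v)_{l+t}$. For $t\ne0$ the pairs $\{l,l+t\}$ partition $G$. Given $v$, the variable $\rho_t$ is thus a weighted sum of independent signs, with variance at most $2\|v\|_4^4$. Khintchine's inequality, Lemma 2 and (5) give $\|\max_{t\ne0}|\rho_t|\|_{L^{4p}}\lesssim q/\sqrt d$. Therefore
$$
\|\nu-\sigma_r^2/d\|_{L^p}\lesssim q^2/d^2\lesssim\eta/d. \tag{14}
$$

**Step 2: Concentrate $\Gamma$.** Condition on $u$. For $0\le s\le1$, let $T_s$ be the noise operator, which multiplies Walsh monomials of degree $\ell$ by $s^\ell$. Comparing coefficients shows that
$$
Y=\sum_k\zeta_ka_k,\qquad a_k=\int_0^1T_s\partial_kY\,ds,
$$
and $a_k$ does not depend on $\zeta_k$. Define $\Gamma$ and $\Lambda$ as in Lemma 1, so that $\mathbb E[\Gamma\mid u]=\nu$.

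Lemma 3 applies to $\hat K_d$ with $g\lesssim\kappa$ and $h\lesssim\alpha^2$. Put $Q=\nabla^2Y$ and $P=(\partial_la_k)_{l,k}=\int_0^1sT_sQ\,ds$. The operator $T_s$ is an average and preserves the uniform measure. Hence $\|P\|_{\mathrm{op}}\le h$, and the conditional moments of $\|a\|_2$ and $|a_k|$ are at most those of $\|\nabla Y\|_2$ and $|\partial_kY|$.

The discrete product rule reads
$$
\partial_l\Gamma=(Qa)_l+(P\nabla Y)_l-2\zeta_l\sum_kP_{lk}Q_{lk}.
$$
Each row of $P$ has norm at most $h$, so $\|\nabla\Gamma\|_2\le h(\|a\|_2+\|\nabla Y\|_2+2g)$. By Theorem 6 and Lemma 3, the conditional $L^p$ norm of $\Gamma-\nu$ is $O(\sqrt p\,h(g+\sqrt p\,h))$. Averaging over $u$ and using (14),
$$
\|\Gamma-\sigma_r^2/d\|_{L^p}\lesssim\frac{\sqrt p\,q}d\Big(\frac1{\sqrt d}+\frac{\sqrt p\,q}d\Big)+\frac\eta d\lesssim\frac\eta d. \tag{15}
$$

**Step 3: Bound $\Lambda$.** We have $\partial_kY=\sin(ru_k)F_k$, where $F_k$ is the function of Lemma 3 for the vector $u_{G\setminus\{k\}}$ and the weights $w_j=i\chi_k(j)/d$. It is odd in $\zeta$, so it has mean zero. Also $\mathbb E_\zeta\nabla F_k=0$, because $F_k$ does not depend on $\zeta_k$ and $\sum_j\chi_{k+l}(j)=0$ for $l\ne k$.

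Let $4\le\ell\le p$. By Lemma 3, the conditional $L^\ell$ norms of $\partial_kY$ and $a_k$ are $O(|u_k|(\sqrt\ell\,\kappa+\ell\alpha^2))$. By the inequalities of Hölder and Minkowski, the conditional $L^{\ell/4}$ norm of $\Lambda$ is $O(\kappa^2(\sqrt\ell\,\kappa+\ell\alpha^2)^4)$. Since $\ell q/d\le\sqrt{\ell/d}$, averaging over $u$ gives
$$
\|\Lambda\|_{L^{\ell/4}}\lesssim\ell^2/d^3. \tag{16}
$$

**Step 4: Solve the moment recursion.** Let $M_\ell=\mathbb E(\sqrt d\,Y/\sigma_r)^\ell$. By (14), $M_2=1+O(\eta)$. For even $4\le\ell\le p$, average (7) over $u$ and use (15), (16) and Hölder's inequality. Since $\ell^3/d\le\eta^2$, we get
$$
|M_\ell-(\ell-1)M_{\ell-2}|\lesssim\eta\ell M_\ell^{1-2/\ell}+\eta^2\ell^2M_\ell^{1-4/\ell}.
$$
So there is $C_1$ such that
$$
|M_\ell-(\ell-1)M_{\ell-2}|\le C_1\eta M_\ell \tag{17}
$$
holds for $\ell=2$, and for every even $\ell\le p$ with $M_\ell^{2/\ell}\ge\ell/22$. Choose $c_r$ so that $C_1\eta\le1/2$.

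Suppose (17) holds at all even indices up to $2k=\ell-2\ge2$. Then $M_{2k}\ge2^{-k}(2k-1)!!\ge(k/2e)^k$, and so
$$
M_\ell^{2/\ell}\ge M_{2k}^{1/k}\ge\ell/(8e)\ge\ell/22 .
$$
By induction, (17) holds for all even $\ell\le p$. Multiplying these relations gives $M_p=(1+O(\eta))^{p/2}(p-1)!!$. As $\mathbb EZ^p=(p-1)!!$, the theorem follows. ∎

*Proof of Theorem 2.* Let $U=|\hat K_d-K|/(\sigma_r\sqrt{2\lambda/d})$, and fix $t>0$. Apply Theorem 11 at the even integers on either side of $2t\lambda$, and use $\|Z\|_{L^p}\sim\sqrt{p/e}$. Uniformly in $z$, this gives
$$
\lambda^{-1}\log\mathbb EU^{2t\lambda}\to\varphi(t):=t\log t-t .
$$
Markov's inequality at $t=1$ proves the upper bound.

For the lower bound, fix $t>1$ and let $\mathbb P^*$ have density proportional to $U^{2t\lambda}$. For $0<\gamma<t$, Markov's inequality gives
$$
\mathbb P^*[U\le1]\le e^{\lambda(\varphi(t-\gamma)-\varphi(t)+o(1))},\qquad\mathbb P^*[U>t]\le e^{\lambda(\varphi(t+\gamma)-\varphi(t)-2\gamma\log t+o(1))}.
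$$
Since $\varphi'(t)=\log t>0$, both tend to zero when $\gamma$ is small. Hence, eventually, $\mathbb P[U>1]\ge\frac12t^{-2t\lambda}\mathbb EU^{2t\lambda}$. Letting $t\downarrow1$ completes the proof. ∎

### B.5 The Lower Bound for One Block

**Lemma 5 (Extremal inputs).** *Fix $r>0$ and let $d\ge C_r$. For every $2\le p\le\sqrt d$ there is $z$ of norm $r$ with*
$$
\|\hat K_d-\mathbb E\hat K_d\|_{L^p}\gtrsim_r\sqrt{p/d}+p^2/d .
$$

*Proof.* The bias is $O(1/d)$, so we may replace $\mathbb E\hat K_d$ by $K$. For $p\le c_rd^{1/3}$ the claim follows from Theorem 11. By monotonicity in $p$, it extends to $p\le C_rd^{1/3}$ for any fixed $C_r$. We may thus assume $p\ge C_rd^{1/3}$ with $C_r$ large, and prove the bound $p^2/d$.

**Step 1: Change the measure.** Choose a subspace $V\subseteq G$ with $p/2<|V|\le p$, and let $z=r\mathbf 1_V/\sqrt{|V|}$. Put $M=|V^\perp|=d/|V|$ and $t=\sqrt{p/M}\le1$.

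Define a product measure $\mathbb Q$ on the signs as follows. The entries of $D_1$ and $D_3$ on $V$ equal $+1$. The entries of $D_2$ on $V^\perp$ have mean $t$. All other signs are uniform. The density $L$ of $\mathbb Q$ satisfies
$$
\mathbb EL^2=4^{|V|}(1+t^2)^M\le(4e)^p .
$$
Interpolation between $L^1$ and $L^2$ gives $\|L\|_{L^{p/(p-1)}}\le4e$. By Hölder's inequality,
$$
\|\hat K_d-K\|_{L^p}\ge(\mathbb E_{\mathbb Q}\hat K_d-K)/(4e). \tag{18}
$$

**Step 2: Locate the energy.** Under $\mathbb Q$ we have $v=\mathbf 1_{V^\perp}/\sqrt M$, so
$$
u_k=\frac1{\sqrt{dM}}\sum_{l\in V^\perp}\chi_l(k)(D_2)_{ll}.
$$
Thus $u$ is constant on $V$, and $\|u_V\|_2^2=\big(M^{-1}\sum_{l\in V^\perp}(D_2)_{ll}\big)^2$. Hence $\mathbb E_{\mathbb Q}\|u_V\|_2^2\ge t^2\ge p^2/(2d)$.

For $k\notin V$ we have $\sum_{l\in V^\perp}\chi_l(k)=0$, so each sign may be centered without changing $u_k$. This gives $\mathbb E_{\mathbb Q}u_k^4\lesssim d^{-2}$.

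**Step 3: Compute the shifted mean.** The sum $\sum_{k\in V}\chi_k(j)u_k$ vanishes unless $j\in V^\perp$, which is a $1/|V|$ fraction of the rows. Averaging over the signs of $D_3$ outside $V$ and using (13),
$$
\mathbb E_{\mathbb Q}[\hat K_d\mid u]\ge\prod_{k\notin V}\cos(ru_k)-\frac2{|V|}\ge K\Big(1+\frac{r^2}2\|u_V\|_2^2\Big)-r^4\sum_{k\notin V}u_k^4-\frac4p .
$$
Therefore
$$
\mathbb E_{\mathbb Q}\hat K_d-K\ge\frac{Kr^2p^2}{4d}-\frac{Cr^4}d-\frac4p .
$$
For $p\ge C_rd^{1/3}$ this is at least $Kr^2p^2/(8d)$. The claim follows from (18). ∎

### B.6 Stacked Blocks

**Theorem 12 (Sharp moments).** *Let $m=Bd$ for a positive integer $B$, let $p\ge2$, and put*
$$
\mathcal E(p)=\min\Big\{1,\ \sqrt{\frac pm}+\frac{p\min\{p,\sqrt d\}}m\Big\}.
$$

*(a) If $r\le c_0d^{1/4}$, then $\|\hat K_m-\mathbb E\hat K_m\|_{L^p}\lesssim\mathcal E(p)$ and $|\mathbb E\hat K_m-K|\lesssim1/d$.*

*(b) Fix $r>0$ and let $d\ge C_r$. There is $z$ of norm $r$ with $\|\hat K_m-\mathbb E\hat K_m\|_{L^p}\gtrsim_r\mathcal E(p)$ and*
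$$
\mathbb P\big[|\hat K_m-K|\ge c_r\mathcal E(p)\big]\ge e^{-C_rp}.
$$

*Proof.* Let $Y=\hat K_d-\mathbb E\hat K_d$ and $s_*=\min\{p,\sqrt d\}$.

(a) The bias is that of one block. For $2\le s\le p$ we have
$$
\|Y\|_{L^s}\lesssim\sqrt{s/d}+ss_*/d .
$$
This is Theorem 10 when $s\le\sqrt d$, and it follows from $|Y|\le2$ otherwise. For $s$ in the range of Theorem 8, considering $B\ge p$ and $B<p$ separately gives
$$
\frac p{\sqrt s}\Big(\frac Bp\Big)^{1/s}\le\sqrt{pB},\qquad p\Big(\frac Bp\Big)^{1/s}\le p+\sqrt{pB}.
$$
Since $s_*/d\le d^{-1/2}$, the sum of $B$ copies of $Y$ has $L^p$ norm $O(\sqrt{pB/d}+ps_*/d)$. Divide by $B$, and note that the average is also bounded by $2$.

(b) We have $\mathcal E(B\sqrt d)=1$. By monotonicity in $p$, it suffices to prove the moment bound for $p\le B\sqrt d$. Then both $s=\max\{2,p/B\}$ and $s=s_*$ lie in the range of Theorem 8 and are at most $\sqrt d$. Throughout that range, $(B/p)^{1/s}\ge s^{-1/s}\ge1/2$.

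With $z$ from Lemma 5 at exponent $s$, the first choice gives the lower bound $c_r\sqrt{p/m}$ and the second gives $c_rps_*/m$. Take the $z$ that gives the larger one.

For this $z$, let $\Delta=\hat K_m-K$. Then $\|\Delta\|_{L^p}$ is at least $|\mathbb E\Delta|$, and at least $\frac12\|\Delta-\mathbb E\Delta\|_{L^p}\gtrsim_r\mathcal E(p)$. By (a) and $\mathcal E(2p)\le4\mathcal E(p)$, we get $\|\Delta\|_{L^{2p}}\lesssim_r\|\Delta\|_{L^p}$. The Paley–Zygmund inequality for $|\Delta|^p$ now gives
$$
\mathbb P\big[|\Delta|\ge\tfrac12\|\Delta\|_{L^p}\big]\ge(1-2^{-p})^2\big(\|\Delta\|_{L^p}/\|\Delta\|_{L^{2p}}\big)^{2p}\ge e^{-C_rp}.\qquad∎
$$

*Proof of Theorem 4.* For sufficiency, use (a) with $p=2\lambda$, Markov's inequality, and a union bound over the $N^2$ pairs.

For necessity, use (b) with $p=\log(1/\delta)/(2C_r)$, which is at least $2$ for small $\delta$. The error is then at least $c_r\mathcal E(p)$ with probability at least $\sqrt\delta>\delta$. So the guarantee forces $\mathcal E(p)\le\varepsilon/c_r$. For $\varepsilon<c_r$ this is (4), up to a factor depending on $r$. ∎

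### B.7 Sign Features

*Proof of Theorem 5.* Put $p=\lambda$ and $\varepsilon=\sqrt{p/d}+p^2/d$. We show that $\|\hat A-A\|_{L^p}\lesssim\varepsilon\log^2d$. We may assume that $p\le\sqrt d$ and that $d$ is large.

For a function of $(a,b)$, let $\hat P$ denote its average over the pairs $((Wx)_j,(Wy)_j)$. Let $P$ denote its expectation for a standard Gaussian pair with correlation $\langle x,y\rangle$. Thus $\hat A-A=(\hat P-P)[\operatorname{sign}a\operatorname{sign}b]$. Set $R=\frac{c_0}2\sqrt{d/p}$. Theorem 10, applied to $z=sx+ty$, gives
$$
\|(\hat P-P)\cos(sa+tb)\|_{L^p}\lesssim\varepsilon\qquad(|s|,|t|\le R). \tag{19}
$$

**Step 1: Smooth the sign.** Let $\tau=\sqrt{2\log d}/R$, which is $O(\varepsilon\sqrt{\log d})$, and define
$$
f(a)=\frac2\pi\int_{1/d}^R\sin(sa)\,e^{-\tau^2s^2/2}\,\frac{ds}s .
$$
Then $|f|\lesssim\log d$. The same expression with the integral over $(0,\infty)$ equals $\mathbb E\operatorname{sign}(a+\tau Z)$. Bounding the two omitted ranges gives
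$$
|\operatorname{sign}a-f(a)|\le\beta(a):=e^{-a^2/(2\tau^2)}+(|a|+1)/d .
$$

**Step 2: Bound the smoothing error.** Both $P|a|$ and $\hat P|a|$ are at most $1$, and $Pe^{-a^2/(2\tau^2)}\le\tau$. Also $e^{-a^2/(2\tau^2)}=\mathbb E\cos(aZ/\tau)$ and $\mathbb P[|Z|>\tau R]\le1/d$. By (19),
$$
P\beta(a)+\|\hat P\beta(a)\|_{L^p}\lesssim\tau+\varepsilon,
$$
and likewise for $b$. Replacing $\operatorname{sign}a\operatorname{sign}b$ by $f(a)f(b)$ therefore costs $O(\varepsilon\log^{3/2}d)$ in $L^p$.

**Step 3: Integrate over the frequencies.** The product $f(a)f(b)$ is an integral of $\cos(sa-tb)-\cos(sa+tb)$ over $[1/d,R]^2$, against a measure of total mass $O(\log^2d)$. Minkowski's inequality and (19) give $\|(\hat P-P)[f(a)f(b)]\|_{L^p}\lesssim\varepsilon\log^2d$. ∎
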